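# Uniqueness of the well-conditioned fixed point of K-SVD with a known support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mailhé and Plumbley proved that, when the support of the decomposition is known, the fixed points of K-SVD form a subset of those of MOD and Sparsenet, and that the inclusion can be strict. This work determines that subset among well-conditioned dictionaries. For random sparse signals, the generating dictionary is the only well-conditioned fixed point of K-SVD. The result covers overcomplete dictionaries and sparsity proportional to the dimension, it assumes no closeness to the solution, and it is stable under arbitrary noise. Under the same hypotheses, MOD and Sparsenet can have $M!$ well-conditioned fixed points, where $M$ is the number of atoms. An example shows that a bound on the conditioning is necessary, and that ours has the optimal order when the coefficient matrix is also well conditioned.**

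***Index Terms*—Dictionary learning, K-SVD, Fixed points, Non-convex optimization, Sparse representations**

## I. Introduction

Dictionary learning looks for a set of atoms in which every training signal has a sparse representation. The classical algorithms Sparsenet [1], MOD [2] and K-SVD [3] all address the same non-convex cost, and each can stop at a suboptimal point. Mailhé and Plumbley [4] compared their fixed points when the support of the coefficients is given. Under full rank assumptions, Sparsenet and MOD stop at every critical point, whereas K-SVD stops only at some of them. Strictness was shown on a dictionary with one atom. Their theorem does not say how many suboptimal fixed points K-SVD retains, and they left the relation with local minima open.

Other works on the known support problem give partial answers. Dai, Xu and Wang [5] attributed failures of the dictionary update to ill-conditioned sub-dictionaries, and Zhao et al. [6] showed analytically that singularities can cause such failures. Le, Riccietti and Gribonval [7] proved landscape results for structured patterns in which the supports of the rank-one terms are essentially equal or disjoint. Yu et al. [8] made the exact problem linear for dictionaries that are not overcomplete. For the harder problem with an unknown support, the guarantees of [9]–[11] for the K-SVD criterion, MOD and an approximate K-SVD concern dictionaries whose atoms are already correlated with the generating ones.

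Our main result, Theorem 2, is that K-SVD has *no* suboptimal fixed point among well-conditioned dictionaries, however far they are from the generating one. On that set, its fixed points, the local minima and the global minima therefore coincide. To our knowledge this is the first result of this kind for overcomplete dictionaries with generic overlapping supports. It proves a form of the explanation proposed in [5]. Theorem 1 shows that MOD and Sparsenet can have factorially many fixed points on the same set, and Theorem 3 shows that the restriction to that set is needed.

## II. Problem and algorithms

We follow the notation of [4]. The training matrix $Y$ is $D\times N$. The dictionary $\Phi$ is $D\times M$, with columns $\varphi_m$. The coefficient matrix $X$ has columns $x_n$ and rows $x^m$, and the residual is $R=Y-\Phi X$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The sign $\lesssim$ hides an absolute constant.

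A support $\Gamma$ assigns to the $n$th signal a set $\gamma_n$ of at most $K$ atoms. The co-support $\gamma^m=\{n:m\in\gamma_n\}$ is assumed non-empty.

**Problem 1** (Learning with a known support)**.** *Minimize $f(\Phi,X)=\|Y-\Phi X\|_F^2$ over the dictionaries with unit norm atoms and the matrices $X$ supported on $\Gamma$.*

### A. Algorithms

Write $\Phi_n$ for the sub-dictionary indexed by $\gamma_n$, and identify $x_n$ with its restriction to $\gamma_n$. We only consider points where every $\Phi_n$ has full column rank. Each iteration first sets $x_n\leftarrow\Phi_n^+y_n$ and then updates the dictionary.

1) *Sparsenet* adds $\alpha Rx^{mT}$ to each atom in turn, for a fixed step $\alpha>0$, and normalizes it.
2) *MOD* sets $\Phi\leftarrow YX^+$ and normalizes the atoms.
3) *K-SVD* replaces each product $\varphi_mx^m$ in turn by a best rank-one approximation of $E_m=[R+\varphi_mx^m]_{\gamma^m}$.

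We let K-SVD keep an atom that is already optimal. Other rules for ties can only give fewer fixed points. Points that differ by sign changes $(\varphi_m,x^m)\to(-\varphi_m,-x^m)$ are counted as one.

### B. Known results on the fixed points

A point is critical when

$$RX^T=0,\qquad \varphi_m^TR_{\gamma^m}=0\quad\text{for all }m. \tag{1}$$

We use the following facts from [4, Theorems 1–3 and Lemma 4].

- The fixed points of Sparsenet are the critical points. The same holds for MOD among the points where $X$ has rank $M$.
- A point is fixed for K-SVD if and only if it is critical and each $\varphi_m$ is a leading eigenvector of $E_mE_m^T$.

## III. Signal model and conditioning

The training signals are

$$Y=AX^\star+W, \tag{2}$$

where the generating dictionary $A$ has unit norm atoms $a_m$, the matrix $X^\star$ is supported on $\Gamma$, and $W$ is an arbitrary perturbation. Unless stated otherwise, the entries of $X^\star$ on $\Gamma$ are independent centered Gaussian variables with variances in $[1,2]$.

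The support may be deterministic. We call it *uniform* when the $\gamma_n$ are independent uniformly distributed $K$-subsets.

**Definition 1.** *A dictionary $\Phi$, or a point $(\Phi,X)$, is $\kappa$-conditioned if there is $\sigma>0$ such that*

$$\sigma\|z\|\le\|\Phi z\|\le\kappa\sigma\|z\|$$

*for every $z$ supported on a union $\gamma_n\cup\gamma_{n'}$ of two training supports.*

The atoms have unit norm, so $1/\kappa\le\sigma\le1$. Hence $\|\Phi_n\|\le\kappa$ and $\|\Phi_n^+\|\le\kappa$. Throughout, $\kappa\ge2$ and $A$ is 2-conditioned.

Let $\hat X$ be $X$ with its rows normalized, and set $\tau(X)=\lambda_{\min}(\hat X\hat X^T)^{1/2}\in[0,1]$. If a row vanishes, set $\tau(X)=0$. The numbers $\kappa$ and $\tau$ quantify the two rank assumptions of [4].

Let $N_m=|\gamma^m|$, $N_{\min}=\min_mN_m$ and $N_{ij}=|\gamma^i\cap\gamma^j|$. We measure the interference between atoms by

$$\theta=\max_j\frac1{N_j}\Big\|\sum_{i\ne j}N_{ij}\,a_ia_i^T\Big\|. \tag{3}$$

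For a uniform support and large $N$, we will see that $\theta\lesssim K\|A\|^2/M$, which equals $K/D$ for a tight frame. The definition gives $N_{ij}\le\theta N_j$ for $i\neq j$. It also gives, for any vectors $u_1,\dots,u_M$,

$$\sum_n\ \sum_{i,j\in\gamma_n,\ i\ne j}\langle a_i,u_j\rangle^2\le\theta\sum_jN_j\|u_j\|^2. \tag{4}$$

## IV. Fixed points of MOD and Sparsenet

In this section the support is uniform, $W=0$, and the coefficients of atom $m$ have variance $s_m$. We construct critical points of the expected cost and show that they persist for finite training sets.

### A. Persistence of critical points

For a $K$-subset $S$, let $\Sigma_S=\sum_{m\in S}s_ma_ma_m^T$.

**Lemma 1.** *Let $\Phi^\circ$ be a dictionary such that, for every $K$-subset $S$, the matrix $\Phi_S^\circ$ has full column rank and the orthogonal projector $P_S$ onto its range commutes with $\Sigma_S$. For a matrix $\Xi$ with columns $\xi_m\perp\varphi_m^\circ$, define*

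$$\Theta_S=(\mathrm{Id}-P_S)\,\Xi_S(\Phi_S^\circ)^+,\qquad q(\Xi)=\sum_S\big[\operatorname{Tr}(\Theta_S\Sigma_S\Theta_S^T)-\operatorname{Tr}(\Theta_S^T\Sigma_S\Theta_S)\big]. \tag{5}$$

*Assume that the quadratic form $q$ is non-degenerate. Then almost surely, for all large $N$, the cost $f$ has a critical point whose dictionary tends to $\Phi^\circ$. At this point, $XX^T/N$, $RR^T/N$ and $R_{\gamma^m}R_{\gamma^m}^T/N$ tend to their expectations for the least-square decomposition over $\Phi^\circ$. If $q$ takes a negative value, the point is not a local minimum.*

*Proof:* Eliminating $X$ by least squares turns $f/N$ into

$$g(\Phi)=\sum_S\operatorname{Tr}\big((\mathrm{Id}-\Phi_S\Phi_S^+)\hat\Sigma_S\big),\qquad\hat\Sigma_S=\frac1N\sum_{n:\gamma_n=S}y_ny_n^T.$$

This function has gradient $-2RX^T/N$ and is invariant under rescaling of the atoms. So a critical point of $\Xi\mapsto g(\Phi^\circ+\Xi)$ gives, after normalization, a solution of (1). By the law of large numbers, $\binom MK\hat\Sigma_S\to\Sigma_S$.

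The range of $\Phi_S^\circ+\Xi_S$ is the graph, over the range of $P_S$, of a map $\Theta_S+O(\|\Xi\|^2)$. The projector onto this graph has diagonal blocks $\mathrm{Id}-\Theta_S^T\Theta_S$ and $\Theta_S\Theta_S^T$, up to $O(\|\Xi\|^3)$. Its other blocks do not contribute to the limiting trace, because $\Sigma_S$ is block diagonal. Thus the limit of $\binom MKg(\Phi^\circ+\Xi)$ is a constant plus $q(\Xi)+O(\|\Xi\|^3)$.

The implicit function theorem, with the finitely many matrices $\hat\Sigma_S$ as parameters, now gives the critical point. Its Hessian and the matrices in the statement depend continuously on $\Phi$ and the $\hat\Sigma_S$, which proves the other claims. ■

### B. Permuted dictionaries

Because the support is prescribed, permuting the atoms changes the cost.

**Theorem 1.** *Let $A$ be an orthonormal basis, $2\le K\le M/2$ and $s_m=1+m/M$. Almost surely, for all large $N$, MOD and Sparsenet have at least $M!$ common 2-conditioned fixed points. For at least $M!/3$ of them, $\|R\|_F^2/\|Y\|_F^2$ tends to $(M-K)/(M-1)$.*

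*Proof:* For a permutation $\pi$, take $\varphi_m^\circ=a_{\pi(m)}$. The matrices $P_S$ and $\Sigma_S$ are diagonal in the basis $A$, so they commute. Writing $\xi_m=\sum_{l\ne m}t_{lm}a_{\pi(l)}$, we get

$$q(\Xi)=\sum_{l\ne m}t_{lm}^2\sum_{S\ni m,\ S\not\ni l}\big(s_{\pi(m)}1_{\pi(m)\in S}-s_{\pi(l)}1_{\pi(l)\in S}\big).$$

Fix $l\ne m$ and consider the numbers $s_i\,\mathbb P(i\in S\mid m\in S,\ l\notin S)$. This number is $0$ for $i=l$ and exceeds $1$ for $i=m$. For every other $i$ it equals $s_i(K-1)/(M-2)\in(0,1]$. These $M$ numbers are distinct, so the coefficient of $t_{lm}^2$ is non-zero and Lemma 1 applies.

The resulting $M!$ dictionaries tend to orthonormal bases that are distinct up to signs. They are therefore eventually distinct and 2-conditioned.

At $\Phi^\circ$, the coefficient of atom $m\in\gamma_n$ is the generating coefficient of atom $\pi(m)$. Since $K\ge2$, the limit of $XX^T/N$ is diagonal and positive definite. So these critical points are fixed for MOD as well as for Sparsenet.

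At least $M!/3$ permutations move every index. For these, an active generating atom lies in the range of $P_S$ with probability $(K-1)/(M-1)$, and is otherwise orthogonal to it. This gives the limit of the residual. ■

## V. Fixed points of K-SVD

### A. Link with the local minima

The first lemma holds for any data. Its second part is the classical saddle property of rank-one approximation [12], applied to one atom.

**Lemma 2.** *A critical point is fixed for K-SVD if and only if*

$$\|R_{\gamma^m}\|\le\|x^m\|\quad\text{for all }m. \tag{6}$$

*Every other critical point is a strict saddle, meaning that it has a direction of negative curvature. In particular, every local minimum is fixed for K-SVD.*

*Proof:* By (1), $E_mE_m^T=R_{\gamma^m}R_{\gamma^m}^T+\|x^m\|^2\varphi_m\varphi_m^T$, and the first term vanishes on $\varphi_m$. This proves the equivalence.

Suppose that $s=\|R_{\gamma^m}\|>\|x^m\|$. Let $u$ be a leading left singular vector of $R_{\gamma^m}$, and let $z=u^TR_{\gamma^m}$, extended by zeros. Then $u\perp\varphi_m$ and $\|z\|=s$. Replacing $(\varphi_m,x^m)$ by $(\varphi_m+tu,\ x^m+tz)$ changes $f$ by $t^2(\|x^m\|^2-s^2)+O(t^3)$. Rescaling the pair restores the unit norm without changing $f$. ■

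### B. Inequalities at a fixed point

We test (1) and (6) in directions built from the generating dictionary, as is usual in the study of low-rank landscapes [13]. As in [9], each atom is split along the corresponding generating atom.

Choose the signs so that $\beta_m=\langle a_m,\varphi_m\rangle\ge0$, and write

$$\varphi_m=\beta_ma_m+v_m,\qquad\rho_m=\|v_m\|=\|a_m-\beta_m\varphi_m\|=\sqrt{1-\beta_m^2}.$$

In matrix form, $\Phi=AB+V$ with $B=\operatorname{diag}(\beta_m)$. Let $\Upsilon=\operatorname{diag}(\rho_m)$ and

$$d^2=\sum_mN_m\rho_m^2.$$

Since $\|\varphi_m-a_m\|^2\le2\rho_m^2$, our goal is to bound $d$.

A subscript $n$ on $A,V,B$ or $\Upsilon$ denotes restriction to $\gamma_n$. The matrix $\Delta_n=A_n^TV_n$ has a zero diagonal. For a family of matrices $F=(F_n)$, put $\|F\|_\Gamma^2=\sum_n\|F_n\|_F^2$. Products of families are taken separately for each $n$. Then $\|\Upsilon\|_\Gamma=d$, and (4) gives

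$$\|\Delta\|_\Gamma\le\sqrt\theta\,d. \tag{7}$$

Finally, let $\omega=\|W\|_F$ and

$$J=\|\Upsilon X\|_F,\qquad U=\|VX\|_F,\qquad L=\Big(\sum_n\|\Delta_nx_n\|^2\Big)^{1/2},\qquad T=J+L+2\omega.$$

**Lemma 3.** *At any fixed point of K-SVD,*

$$\|\Upsilon X^\star\|_F\le5T,\qquad U\le2\sqrt{TL}+\omega,\qquad\|R\|_F\le3T. \tag{8}$$

*Proof:* Let $H=X^\star-BX$, with columns $h_n$ and rows $h^m$, and let $h=\|H\|_F$. Then

$$R=AH-VX+W.$$

Since $H$ is supported on $\Gamma$, we have $h/2\le\|AH\|_F\le2h$ and

$$\langle AH,VX\rangle=\sum_nh_n^T\Delta_nx_n\le hL.$$

The second condition in (1), followed by (6), gives

$$\langle AH,R\rangle=\sum_m(a_m-\beta_m\varphi_m)^TR\,h^{mT}\le\sum_m\rho_m\|x^m\|\,\|h^m\|\le hJ.$$

Hence $h^2/4\le\langle AH,R+VX-W\rangle\le hT$, so $h\le4T$. The first claim follows from $\|\Upsilon X^\star\|_F\le J+h$.

The first condition in (1) gives $\langle R,VX\rangle=0$. Therefore

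$$U^2=\langle AH+W,VX\rangle\le hL+\omega U,\qquad\|R\|_F^2=\langle AH+W,R\rangle\le hJ+\omega\|R\|_F.$$

Solving these two inequalities gives the other claims. ■

To close the argument, we need to bound $J$ in terms of $U$. One such bound follows from $VX=V\operatorname{diag}(\|x^m\|)\hat X$:

$$\tau(X)\,J\le U. \tag{9}$$

It already gives a result with no randomness.

**Corollary 1.** *Let $W=0$, and let $X^\star$ be any matrix supported on $\Gamma$ whose $m$th row has norm at least $\mu\sqrt{N_m}$ for every $m$, with $\mu>0$. A $\kappa$-conditioned fixed point of K-SVD with $\tau=\tau(X)>0$ and $45\kappa\sqrt\theta\max_n\|y_n\|\le\mu\tau^2$ equals $(A,X^\star)$.*

*Proof:* We have $\|x_n\|\le\kappa\|y_n\|$, and $\mu d\le5T$ by (8). So (7) gives $L\le\tau^2T/9$. By (8) and (9), $J\le2T/3$. Thus $T\le7T/9$, which forces $T=d=0$. ■

### C. Removing the assumption on the coefficient matrix

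We now find a substitute for (9) that involves only $\kappa$. Let

$$Q_n=\mathrm{Id}-\Phi_n\Phi_n^+,\qquad Z_n=\Phi_n^+A_n,$$

so that $\|Z_n\|\le2\kappa$. The next lemma says that the other atoms cannot make up for a wrong atom, because they change from one signal to the next.

**Lemma 4.** *If $\Phi$ is $\kappa$-conditioned and $\theta\le1/2$, then for every $j$,*

$$N_j\rho_j^2\le4\kappa^2\sum_{n\in\gamma^j}\|Q_na_j\|^2. \tag{10}$$

*Proof:* All sums run over $\gamma^j$. Write $Q_na_j=a_j-\Phi z_n$ with $z_n\in\mathbb R^M$ supported on $\gamma_n$. Let $\tilde z_n$ be $z_n$ with its $j$th entry set to zero.

Each coordinate $i\ne j$ is non-zero in at most $N_{ij}\le N_j/2$ of these vectors. By Cauchy–Schwarz, $\|\sum_n\tilde z_n\|^2\le\frac{N_j}2\sum_n\|\tilde z_n\|^2$. Applying Definition 1 to the differences $z_n-z_{n'}$, we obtain

$$\begin{aligned}
2N_j\sum_n\|Q_na_j\|^2&\ge\sum_{n,n'}\|Q_na_j-Q_{n'}a_j\|^2\ge\sigma^2\sum_{n,n'}\|\tilde z_n-\tilde z_{n'}\|^2\\
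&=\sigma^2\Big(2N_j\sum_n\|\tilde z_n\|^2-2\Big\|\sum_n\tilde z_n\Big\|^2\Big)\ge\sigma^2N_j\sum_n\|\tilde z_n\|^2.
\end{aligned}$$

Since $\rho_j$ is the distance from $a_j$ to the line spanned by $\varphi_j$,

$$\rho_j\le\|Q_na_j+\Phi\tilde z_n\|\le\|Q_na_j\|+\kappa\sigma\|\tilde z_n\|.$$

Take the $\ell_2$ norm over $n$ and use $1+\sqrt2\kappa\le2\kappa$. ■

**Lemma 5.** *Under the same hypotheses,*

$$\|\Upsilon Z\|_\Gamma\le8\kappa^4\|VZ\|_\Gamma+9\kappa^5\sqrt\theta\,d. \tag{11}$$

*Proof:* Let $b=\|\Upsilon B\|_\Gamma=\|VB\|_\Gamma$. Multiplying (10) by $\beta_j^2$ and summing gives $b\le2\kappa\|QAB\|_\Gamma$.

The following identities hold for each $n$, and we omit the subscript. We have $QAB=-QV$, $QA=A-\Phi Z$ and $\langle VB,A\rangle=0$. Hence

$$\|QAB\|_F^2=-\langle VB,QA\rangle=\langle VB,\Phi Z\rangle=\langle VB,VZ\rangle+\langle\Delta B,B(Z-B)\rangle.$$

The last step uses $\Phi=AB+V$ and the zero diagonal of $\Delta B$.

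By (4), $\|\Delta B\|_\Gamma\le\sqrt\theta\,b$. Also $Z-B=\Phi^+(A-\Phi B)$, so $\|Z-B\|_\Gamma\le\kappa d$. Summing over $n$ gives $\|QAB\|_\Gamma^2\le b\,(\|VZ\|_\Gamma+\kappa\sqrt\theta\,d)$, and therefore

$$b\le4\kappa^2\big(\|VZ\|_\Gamma+\kappa\sqrt\theta\,d\big). \tag{12}$$

Next, $A-\Phi B=A\Upsilon^2-VB$. This yields the first of the identities

$$Z-B=Z\Upsilon^2-\Phi^+VB,\qquad Z=(\Phi^T\Phi)^{-1}\big(B+B(A^TA-\mathrm{Id})+\Delta^T\big).$$

By (4), $\|(A^TA-\mathrm{Id})\Upsilon^2\|_\Gamma\le\sqrt\theta\,d$. With (7), the second identity gives $\|Z\Upsilon^2\|_\Gamma\le\kappa^2(b+2\sqrt\theta\,d)$. Thus

$$\|\Upsilon Z\|_\Gamma\le b+\|Z-B\|_\Gamma\le(1+\kappa+\kappa^2)\,b+2\kappa^2\sqrt\theta\,d.$$

Since $1+\kappa\le\kappa^2$, inequality (12) gives (11). ■

### D. Concentration over the coefficients

Lemma 5 concerns averages over the generating coefficients. A fixed point depends on those coefficients, so the passage to the actual data must be uniform in $\Phi$. For a family $F$, let $[F]=(\sum_n\|F_nx_n^\star\|^2)^{1/2}$. Write $\bar D=D+\log N$.

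We use a theorem of Krahmer, Mendelson and Rauhut [14, Theorem 3.1 and (2.1)]. Let $\mathcal F$ be a set of matrices with Frobenius norms at most $r_F$ and spectral norms at most $r$. Let $\mathcal N(t)$ be its covering number in the spectral norm, and let $\mathcal I=\int_0^r\sqrt{\log\mathcal N(t)}\,dt$. For a standard Gaussian vector $g$ and $u\ge1$, with probability at least $1-2e^{-u^2}$,

$$\sup_{\mathbf F\in\mathcal F}\big|\|\mathbf Fg\|^2-\|\mathbf F\|_F^2\big|\lesssim(\mathcal I+ur)(\mathcal I+r_F)+u^2r^2. \tag{13}$$

**Lemma 6.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $N_{\min}\ge C\kappa^8\varepsilon^{-4}\bar D\log^2(2M)$. With probability at least $1-e^{-D}/N$, every $\kappa$-conditioned $\Phi$ with all $\beta_m\ge0$ satisfies*

$$\|F\|_\Gamma-\varepsilon d\le[F]\le\sqrt2\,\|F\|_\Gamma+\varepsilon d\qquad\text{for }F\in\{\Upsilon,\ \Upsilon Z,\ VZ,\ \Delta Z\}. \tag{14}$$

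*Proof:* All four families vanish if $d=0$, so assume $d>0$.

*Parametrization.* Write $\Phi=A+t\Psi$ with $t=d/\sqrt{N_{\min}}$. Then $t\le\sqrt{NK}$, $\|\Upsilon\|_F\le t$ and $\|\Psi\|_F\le\sqrt2$. Define the norm $\|\Psi\|_{\max}=\max_n\|\Psi_n\|$.

Since $v_m/t=(\mathrm{Id}-a_ma_m^T)\psi_m$, for $G\in\{\Upsilon,V,\Delta\}$ the matrix $G_n/t$ depends only on $\Psi$. It vanishes at $\Psi=0$ and is 6-Lipschitz from $\|\cdot\|_{\max}$ to the spectral norm. As $t\|\Psi\|_{\max}\le\kappa+2$, we get $\|G_n/t\|\le9$ and $\|G_n\|\le12\kappa$.

For two $\kappa$-conditioned dictionaries, Wedin's bound for matrices of equal rank [15] gives $\|\Phi_n^+-\Phi_n'^+\|\le2\|\Phi_n^+\|\|\Phi_n'^+\|\|\Phi_n-\Phi_n'\|$. Hence

$$\|Z_n-Z_n'\|\le4\kappa^2\big(t\|\Psi-\Psi'\|_{\max}+\sqrt2\,|t-t'|\big).$$

Now expand

$$\frac{G_nZ_n}t-\frac{G_n'Z_n'}{t'}=\frac{G_n}t(Z_n-Z_n')+\Big(\frac{G_n}t-\frac{G_n'}{t'}\Big)Z_n'.$$

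The bounds above show that each of the four families satisfies

$$\|F_n/t-F_n'/t'\|\lesssim\kappa^3\big(\|\Psi-\Psi'\|_{\max}+|t-t'|\big). \tag{15}$$

They also satisfy $\|F_n\|_F\le4\kappa\|\Upsilon_n\|_F$.

Fix one family. Let $\mathbf F$ be the block diagonal matrix with blocks $F_n/d$, each column being multiplied by the standard deviation of the corresponding coefficient. Then $[F]/d=\|\mathbf Fg\|$ for a standard Gaussian vector $g$ that does not depend on $\Phi$, and

$$\|F\|_\Gamma\le d\,\|\mathbf F\|_F\le\sqrt2\,\|F\|_\Gamma.$$

For the set $\mathcal F$ of these matrices we have $r_F\lesssim\kappa$. By (15), we can choose $r\lesssim\kappa^3/\sqrt{N_{\min}}$ that bounds both their spectral norms and their Lipschitz constant in $(\Psi,t)$.

*Covering numbers.* By the dual Sudakov inequality [16, Section 3.3], the logarithm of the covering number of the Euclidean unit ball, at radius $s$ in any norm, is $\lesssim\ell^2/s^2$. Here $\ell$ is the expected norm of a standard Gaussian vector.

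For $\|\cdot\|_{\max}$, Gaussian concentration gives $\ell\le\sqrt D+\sqrt K+\sqrt{2\log N}\lesssim\sqrt{\bar D}$, since $K\le D$. We combine this with the volume bound and a grid for $t$. For $0<s\le1$,

$$\log\mathcal N(rs)\lesssim\min\{\bar D/s^2,\ MD\log(2/s)\}+\log(2NK/s).$$

Splitting the integral at $s=1/M$ gives $\mathcal I\lesssim\zeta$, where $\zeta=r\sqrt{\bar D}\log(2M)$.

*Conclusion.* The hypothesis on $N_{\min}$ gives $\kappa\zeta\lesssim\varepsilon^2/\sqrt C$. Apply (13) with $u=2\sqrt{\bar D}$. The deviation is $\lesssim\kappa\zeta+\zeta^2$, so it is at most $\varepsilon^2$ when $C$ is large. Taking square roots gives (14). The total failure probability for the four families is at most $8e^{-4\bar D}\le e^{-D}/N$. ■

### E. Main result

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\Gamma$ be any support for which $A$ is 2-conditioned and*

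$$N_{\min}\ge C_0\,\kappa^{40}(D+\log N)\log^2(2M).$$

*With probability at least $1-e^{-D}/N$, the statements below hold simultaneously for every $W$.*

1) *Let $(\Phi,X)$ be a $\kappa$-conditioned fixed point of K-SVD, and let $\lambda=\min\{\kappa^4,1/\tau(X)\}$. If*

$$\theta\,\kappa^2\lambda^4\le c_0, \tag{16}$$

*then, after sign changes,*

$$\Big(\sum_mN_m\|\varphi_m-a_m\|^2\Big)^{1/2}+\|R\|_F\le C_0\,\kappa^2\lambda^2\,\|W\|_F. \tag{17}$$

2) *If $W=0$ and $\theta\le c_0\kappa^{-18}$, then $(A,X^\star)$ is the only $\kappa$-conditioned fixed point of K-SVD. Every other $\kappa$-conditioned critical point is a strict saddle.*

*Proof:* Apply Lemma 6 with $\varepsilon=\sqrt{c_0}\,\kappa^{-8}$, where $c_0\le1/4$. This is possible when $C_0$ is large enough in terms of $c_0$. The constants hidden below depend on neither. Put

$$\eta=(\varepsilon+\kappa\sqrt\theta)\,d+\kappa^2\omega.$$

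At a fixed point, $x_n=Z_nx_n^\star+\Phi_n^+w_n$. The matrices $\Upsilon_n$, $V_n$ and $\Delta_n$ have norm at most $4\kappa$. So $J$, $U$ and $L$ differ from $[\Upsilon Z]$, $[VZ]$ and $[\Delta Z]$ by at most $4\kappa^2\omega$. By (7), $\|\Delta Z\|_\Gamma\le2\kappa\sqrt\theta\,d$. Therefore (14) gives

$$L\lesssim\eta,\qquad\|VZ\|_\Gamma\lesssim U+\eta,\qquad J\lesssim\|\Upsilon Z\|_\Gamma+\eta.$$

Condition (16) implies $\theta\le1/2$, so Lemma 5 yields $J\lesssim\kappa^4(U+\eta)$. Together with (9), this gives $J\lesssim\lambda(U+\eta)$.

The bound on $U$ in Lemma 3 now gives $T\lesssim\lambda(\sqrt{T\eta}+\eta)$. Since $\lambda\ge1$, it follows that $T\lesssim\lambda^2\eta$. On the other hand, (14) and (8) give

$$d\le2[\Upsilon]=2\|\Upsilon X^\star\|_F\le10T.$$

By (16) and the choice of $\varepsilon$, we have $\lambda^2(\varepsilon+\kappa\sqrt\theta)\le2\sqrt{c_0}$. Hence

$$T\lesssim\sqrt{c_0}\,T+\kappa^2\lambda^2\omega.$$

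For small $c_0$ the first term is absorbed on the left. The bounds $d\le10T$ and $\|R\|_F\le3T$ then prove (17).

For the second statement, $\lambda\le\kappa^4$ shows that (16) holds at every $\kappa$-conditioned fixed point. So $\Phi=A$ and $R=0$, and $X=X^\star$ because every $A_n$ has full rank. This point is fixed by Lemma 2, which also shows that the other critical points are strict saddles. ■

The theorem applies in particular to uniform supports with Gaussian amplitudes, the model simulated in [4].

**Corollary 2.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Suppose that $A$ satisfies the bounds of Definition 1, with ratio 2, for all $2K$-sparse vectors. Let the support be uniform, $W=0$, and*

$$K\le c_1\kappa^{-18}\frac M{\|A\|^2},\qquad N\ge C_1\kappa^{40}\,\frac MK(D+\log N)\log^2(2M).$$

*With probability at least $1-2/N$, the point $(A,X^\star)$ is the only $\kappa$-conditioned fixed point of K-SVD.*

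*Proof:* The hypotheses imply $M,D\le N$. By Chernoff's inequality, $N_{\min}\ge NK/(2M)$ except with probability $Me^{-NK/(8M)}\le N^{-2}$.

Conditionally on $\gamma^j$, the matrix $\sum_{i\ne j}N_{ij}a_ia_i^T$ is a sum of $N_j$ independent positive semidefinite matrices of norm at most 4. Its expectation has norm at most $\mu_j=N_jK\|A\|^2/M$. By the matrix Chernoff inequality [17], its norm exceeds any $u\ge6\mu_j$ with probability at most $D2^{-u/4}$. So, except with probability $N^{-2}$,

$$\theta\le\frac{6K\|A\|^2}M+\frac{16\log_2N}{N_{\min}}.$$

Theorem 2 now applies conditionally on $\Gamma$. ■

For example, fix $\kappa$ and take a normalized Gaussian dictionary with bounded redundancy $M/D$. With high probability, it satisfies the hypotheses on $A$ for $K$ equal to a small multiple of $D$. Then $O(M\log^2M)$ signals suffice.

Corollary 2 also applies to the data of Theorem 1 when $K/M$ is below an absolute constant. With probability tending to one as $N$ grows, MOD and Sparsenet then have at least $M!$ fixed points that are 2-conditioned, and K-SVD has exactly one.

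## VI. An ill-conditioned fixed point

We now show that K-SVD can stop at a suboptimal point once $\kappa$ has order $\theta^{-1/2}$, even with unlimited noiseless data.

**Theorem 3.** *Let $2\le K\le M/2$, $p=(K-1)/(M-1)$ and $\chi=\sqrt{p/2}$. Let $A$ be a basis of $\mathbb R^M$ that is orthonormal except that $\langle a_1,a_2\rangle=\chi$. Take a uniform support, unit variances and $W=0$. Almost surely, for all large $N$, K-SVD has a fixed point that is not a local minimum. It is $\kappa$-conditioned for $\kappa=\sqrt{8/p}$, and*

$$\theta\kappa^2\le12,\qquad\tau(X)\ge2/5.$$

*Proof:* Since $\chi<1/2$, the dictionary $A$ is 2-conditioned. Let $\Phi^\circ$ be $A$ with its second atom replaced by

$$\varphi_2^\circ=\frac{a_1-\chi a_2}{\sqrt{1-\chi^2}},$$

which is orthogonal to $a_2$. Call $S$ *defective* if $2\in S$ and $1\notin S$. For a defective $S$, the atom $a_2$ is orthogonal to the range of $P_S$, and the other active atoms lie in that range. For any other $S$, the matrices $P_S$ and $\Sigma_S$ have the same range. They commute in both cases.

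*The form $q$.* A defective $S$ contributes to (5) the term

$$\sum_{m\in S\setminus\{2\}}\|(\mathrm{Id}-P_S)\xi_m\|^2-\sum_{m\in S}\langle a_2,\xi_m\rangle^2,$$

and any other $S$ contributes $\|\Theta_SA_S\|_F^2$. So $q<0$ when $\xi_2=a_2$ and the other columns vanish.

On the hyperplane $\langle\xi_2,a_2\rangle=0$, every contribution is non-negative. If $q=0$ there, then $\xi_m$ lies in the range of $A_S$ for every non-defective $S\ni m$. The intersection of these sets $S$ is $\{m\}$ for $m\ne2$, and $\{1,2\}$ for $m=2$. The orthogonality constraints on the $\xi_m$ then force $\Xi=0$.

Thus $q$ is positive definite on a hyperplane and takes a negative value, so it is non-degenerate. Lemma 1 gives a critical point that is not a local minimum.

*The K-SVD condition.* Consider the decomposition over $\Phi^\circ$ of a signal $\sum_{m\in S}g_ma_m$.

- If $S\supset\{1,2\}$, the first two coefficients are $g_1+g_2/\chi$ and $-g_2\sqrt{1-\chi^2}/\chi$.
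- If $S$ is defective, the second coefficient is $0$ and the residual is $g_2a_2$.
- All other coefficients are exact, and all other residuals vanish.

After division by $NK/M$, we obtain the following limits.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $\lVert x^m\rVert^2$ | $3$ | $2-p$ | $1$ |
| $\lVert R_{\gamma^m}\rVert^2$ | $0$ | $1-p$ | at most $p$ |

So (6) holds strictly for large $N$, and the point is fixed for K-SVD.

*The parameters.* The squared condition number of $\Phi^\circ$ is $(1+\sqrt{1-\chi^2})^2/\chi^2<8/p$. The limit of $\theta$ is at most $p(1+\chi)<3p/2$. In the limit, only the first two rows of $X$ are correlated, with correlation $-\sqrt{2/3}$. Hence $\tau(X)^2\to1-\sqrt{2/3}>4/25$. ■

In this example $\lambda\le5/2$, while $\kappa$ is arbitrarily large when $K/M$ is small. So for $\tau(X)\ge2/5$, condition (16) is optimal up to its constant.

## VII. Conclusion

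For sparse signals with a known support and small interference, K-SVD removes every suboptimal well-conditioned fixed point of MOD and Sparsenet, and there can be factorially many of them. This also answers the question of [4] on local minima. Local minima with full rank sub-dictionaries are always fixed for K-SVD. The converse holds for well-conditioned dictionaries under the hypotheses of Theorem 2, part 2, and fails in general.

Several questions remain. Without an assumption on $\tau(X)$, suboptimal fixed points are excluded up to a condition number of order $\theta^{-1/18}$, while our example has order $\theta^{-1/2}$. We do not know the correct exponent. The constants were not optimized, and the hypotheses do not cover the small dimensions simulated in [4]. Finally, the results describe fixed points only. They do not show that the iterates of K-SVD stay well conditioned, and they do not address the estimation of the support.
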